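\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Inertial Krasnosel'skii--Mann Iteration Accelerates\\
Only Through the Gap Between Its Two Extrapolations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
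We determine how fast the inertial Krasnosel'skii--Mann (iKM) method can
reduce the fixed-point residual of a nonexpansive operator in a Hilbert space
when its nonnegative extrapolation coefficients satisfy
$\beta_k-\alpha_k\le\gamma$. Over all such schedules with momentum coefficient
at most one, the best worst-case last-iterate residual is
\[
 \min\left\{D,\ \ \frac{D}{\sqrt K}+\frac{\sqrt{\sigma D}}{K^{1/4}},\ \
 \frac{D}{\sqrt{\Gamma K}}+\frac{\sigma}{\sqrt\Gamma}\right\},
 \qquad \Gamma=\min\{1+\gamma,K\},
\]
up to absolute constants and a factor $\log K$ on the last summand. Here $K$ is
the horizon, $D$ the initial distance and $\sigma$ the noise level. The
extrapolation of length $\Theta(K)$ in the near-optimal method of
\citet{yang2026} is therefore unavoidable. The sample complexity has a
threshold: it equals the $\Theta(\sigma^2D^2\epsilon^{-4})$ of plain KM for all
$\gamma$ up to a constant multiple of $\sigma^2\epsilon^{-2}$, and falls to
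$\widetilde O(\epsilon^{-2})$ once $\gamma$ is larger by a squared logarithm.
With an exact oracle the rate is $\Theta(D/\sqrt{\Gamma K})$, with no
restriction on the momentum. For $\gamma=0$, which covers Nesterov-type and
heavy-ball inertia, no schedule improves even the constant of plain KM. Our
lower bounds hold on instances fixed before the schedule is chosen, so they
also apply to restarts, line searches and other adaptive parameter rules.
\end{abstract}

\section{Introduction}

Let $T$ be a nonexpansive operator on a real Hilbert space, with a fixed point
within distance $D$ of a given starting point. We wish to make the residual
$\norm{x-Tx}$ small using evaluations of $T$ that may carry centered noise of
variance at most $\sigma^2$. The Krasnosel'skii--Mann (KM) iteration
$x_{k+1}=(1-\lambda_k)x_k+\lambda_kTx_k$ has worst-case residual of order
$K^{-1/2}$ after $K$ exact evaluations \citep{gu2019}, and needs about
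$\epsilon^{-4}$ noisy evaluations to reach residual $\epsilon$
\citep{bravo2024,tamizholi2026}. Both figures are far from the limits that
apply to general algorithms, namely $K^{-1}$ \citep{park2022} and
$\epsilon^{-2}$ \citep{foster2019}.

A popular way to try to do better is to add inertia. The general inertial KM
(iKM) iteration of \citet{dong2018} is
\begin{equation}\label{eq:ikm}
\begin{aligned}
 y_k&=x_k+\alpha_k(x_k-x_{k-1}),\\
 z_k&=x_k+\beta_k(x_k-x_{k-1}),\\
 x_{k+1}&=(1-\lambda_k)y_k+\lambda_k\widehat T_k(z_k),
\end{aligned}
\end{equation}
where $\alpha_k,\beta_k\ge0$ and $\widehat T_k(z_k)$ is the oracle's answer at
$z_k$. The known results on \eqref{eq:ikm} fall into two groups.
\begin{itemize}
\item \textbf{Short extrapolations, with convergence but no proven
acceleration.} Most of the literature takes $\alpha_k,\beta_k\in[0,1]$, often
with $\alpha_k=\beta_k$
\citep{alvarez2001,mainge2008,dong2018,maulen2024,cortild2025}. For general
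nonexpansive maps, these analyses do not improve on the worst-case order of KM.
\item \textbf{One very long extrapolation, with optimal rates.}
\citet{yang2026} recently found a schedule whose residual under unbiased noise
is $O(D/K+\sigma\log K/\sqrt K)$. They also showed that Fast KM
\citep{bot2023} has the form \eqref{eq:ikm}. In both schedules $\alpha_k<1$,
while $\beta_k$ reaches order $K$.
\end{itemize}
The schedule of \citet{yang2026} departs from the classical ones in two ways:
it is finely tuned to the horizon, and it places $z_k$ far beyond $y_k$. Their
analysis does not say whether equally fine tuning would rescue the classical
schemes. This leads us to ask:

\begin{center}
\begin{minipage}{0.88\linewidth}
\centering\itshape
Does iKM need two different extrapolations, and what is the best rate that a
given gap between them can buy?
\end{minipage}
\end{center}

\subsection{Our contributions}

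We say that a schedule has \emph{gap at most $\gamma$} if
$\beta_k-\alpha_k\le\gamma$ for all $k$, and we put
$\Gamma=\min\{1+\gamma,K\}$. We call it \emph{damped} if its momentum
coefficient $(1-\lambda_k)\alpha_k+\lambda_k\beta_k$ never exceeds one. All the
schedules mentioned above are damped.

\begin{itemize}
\item \textbf{No gain without a gap.} If $\beta_k\le\alpha_k$ for all $k$, the
best worst-case residual under an exact oracle is exactly
$2DK^{-1/2}(1-1/K)^{(K-1)/2}$ for $K\ge4$. It is attained with no inertia at
all (Theorem~\ref{thm:nogap}).

\item \textbf{The deterministic rate for every gap.} Under an exact oracle the
best worst-case residual is $\Theta(D/\sqrt{\Gamma K})$
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). In particular, the order $1/K$
is attainable if and only if $\gamma=\Omega(K)$.

\item \textbf{A threshold in the sample complexity.} Under noise we determine
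the best residual of damped schedules in all of $K,D,\sigma,\gamma$, up to one
logarithm (Corollary~\ref{cor:minimax}). A gap below a constant multiple of
$\sigma^2/\epsilon^2$ leaves the complexity at
$\Theta(\sigma^2D^2/\epsilon^4)$, while a slightly larger gap gives
$\widetilde O(\epsilon^{-2})$ (Corollary~\ref{cor:threshold}). Without damping,
we prove the $\epsilon^{-4}$ lower bound for gaps up to order
$\sigma/\epsilon$.
\end{itemize}

As far as we know, these are the first lower bounds that separate iKM with
arbitrary time-varying parameters from optimal methods, and the first matching
upper bounds for gaps between constant order and order~$K$.

\subsection{Related work}

\paragraph{Failures of inertia.}
\citet{poon2020} explain the failure of inertia for some splitting methods by
the spiral shape of their trajectories, along which $x_k-x_{k-1}$ does not
point at the solution. Our deterministic lower bounds make this picture
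quantitative and uniform over schedules. \citet{maulen2024} give a scalar
example in which inertia slows convergence, and \citet{cortild2025} test
convergence conditions for constant $\alpha,\beta,\lambda$ on planar rotations.
These works do not exclude acceleration by a time-varying schedule.

\paragraph{Lower bounds for restricted methods.}
\citet{gu2019} found the exact worst case of the proximal point method, that
is, of KM with $\lambda_k=1/2$. It is attained by a rotation, and
Theorem~\ref{thm:nogap} shows that the same rotation defeats every schedule
without a gap. \citet{golowich2020} proved an $\Omega(K^{-1/2})$ bound on
monotone problems for multistep methods with time-invariant coefficients. For
smooth convex minimization, \citet{ma2026} showed that predetermined heavy-ball
schedules cannot reach Nesterov's rate. Our bounds require neither
time-invariant nor predetermined parameters.

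\paragraph{Stochastic fixed-point methods.}
Near-optimal sample complexity is attained by the nested method of
\citet{chen2024} and by the iKM schedule of \citet{yang2026}. The latter serves
as the final phase of our schedule. The closest stochastic lower bounds are
those of \citet{tamizholi2026}, who determine, up to logarithms, the
last-iterate rate of KM without inertia for polynomially decaying stepsizes. We
use two devices that appear in their work: injecting each noise vector into a
fresh plane, and comparing with a noiseless run restarted from a noisy iterate.
Halving the stepsize over dyadic stages is due to \citet{jain2019}. Our main
new tool is an energy inequality (Lemma~\ref{lem:energy}) for the time-reversed
recursion. The reversal itself is a standard adjoint computation, related to
the H-duality of \citet{yoon2024}.

\paragraph{Notation.}
We write $G=I-T$, $\rms{X}=(\E\norm{X}^2)^{1/2}$ and $y_+=\max\{y,0\}$. The
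letters $c,C$ denote positive absolute constants. The constants in
$O,\Omega,\Theta$ are absolute whenever $D$ and $\sigma$ are displayed, and
$\widetilde O$ hides logarithmic factors. We regard $\mathbb C^n$ as the real
Hilbert space $\mathbb R^{2n}$. Arguments of complex numbers lie in
$(-\pi,\pi]$, with $\arg0=0$.

\section{iKM with a Bounded Extrapolation Gap}

\subsection{Oracle model and schedule classes}

Fix $K\ge2$, $D>0$ and $\sigma\ge0$. An \emph{instance} consists of a
nonexpansive operator $T$ on a real Hilbert space, a starting point $x_0=x_1$
within distance $D$ of a fixed point $p^\star$, and an oracle
\begin{equation}\label{eq:oracle}
 \widehat T_k(z_k)=Tz_k+\xi_k,\qquad
 \E[\xi_k\mid\cF_k]=0,\qquad \E[\norm{\xi_k}^2\mid\cF_k]\le\sigma^2,
\end{equation}
where $\cF_k$ is the history before the $k$th call. This is the unbiased case
of the model of \citet{yang2026}. The instance is \emph{exact} if
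$\xi_k\equiv0$.

A \emph{schedule} is a sequence $(\alpha_k,\beta_k,\lambda_k)_{k=1}^{K-1}$ with
$\alpha_k,\beta_k\ge0$ and $\lambda_k\in[0,1]$. We allow the idle step
$\alpha_k=\beta_k=\lambda_k=0$, so a schedule may stop early. With
\[
 d_k=x_k-x_{k-1},\qquad m_k=(1-\lambda_k)\alpha_k+\lambda_k\beta_k,
\]
the update \eqref{eq:ikm} becomes
$d_{k+1}=m_kd_k-\lambda_k(z_k-\widehat T_k(z_k))$. Damping is thus the usual
requirement $m_k\le1$ that momentum not amplify the previous step. Since
$\beta_k-m_k=(1-\lambda_k)(\beta_k-\alpha_k)$, a schedule with gap at most
$\gamma\ge0$ satisfies
\begin{equation}\label{eq:beta}
 \beta_k\le m_k+\gamma .
\end{equation}

\subsection{Lower bounds}

Our lower bounds apply to every point $x_K^\rho=x_K+\rho d_K$ with $\rho\ge0$.
They therefore cover $x_K$ as well as any final extrapolations $y_K$ and $z_K$.

\begin{theorem}[Exact rate without a gap]\label{thm:nogap}
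Let $K\ge4$. There is an exact instance in $\mathbb R^2$ on which every
schedule with $\beta_k\le\alpha_k$ for all $k$ satisfies
\begin{equation}\label{eq:nogap}
 \norm{Gx_K^\rho}\ge\frac{2D}{\sqrt K}\left(1-\frac1K\right)^{(K-1)/2}
 \qquad\text{for all }\rho\ge0 .
\end{equation}
For $\alpha_k=\beta_k=0$ and $\lambda_k=1/2$, the right-hand side is an upper
bound on $\norm{Gx_K}$ on every exact instance.
\end{theorem}

The upper bound is the theorem of \citet{gu2019}. The lower bound, proved in
Appendix~\ref{app:nogap}, covers the scheme of \citet{mainge2008}
($\beta_k=\alpha_k$) and heavy-ball inertia ($\beta_k=0$), with no limit on the
size of $\alpha_k$. Taking $T$ to be a reflected resolvent, it also covers the
inertial proximal method of \citet{alvarez2001} with a fixed proximal
parameter.

\begin{theorem}[Lower bounds for a general gap]\label{thm:lower}
Let $K\ge2$, $\gamma\ge0$ and $\Gamma=\min\{1+\gamma,K\}$.
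\begin{enumerate}[label=\textup{(\alph*)}]
\item There is an exact instance in $\mathbb R^2$ on which every schedule with
gap at most $\gamma$ satisfies
\[
 \norm{Gx_K^\rho}\ge\frac{D}{15\sqrt{\Gamma K}}\qquad\text{for all }\rho\ge0 .
\]
\item There is an instance in $\mathbb R^{2K}$, depending only on $K,D,\sigma$,
on which every realization of the noise and every schedule with gap at most
$\gamma$ give
\[
 \norm{Gx_K^\rho}\ge\frac1{200}\min\left\{D,\ \frac{\sqrt{\sigma D}}{K^{1/4}},\
 \frac{\sigma}{\sqrt\Lambda}\right\}\qquad\text{for all }\rho\ge0 .
\]
Here $\Lambda=\Gamma$ if the schedule is damped, and
$\Lambda=\min\{\Gamma^2,K\}$ otherwise.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} contains the proof. In both theorems the instance is
chosen before the schedule. The bounds thus remain valid when the parameters
are selected with full knowledge of $T$ and of all past and future noise.

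The hard operator is always a rotation by a small angle $\theta$. Without
noise, we show that the velocity $d_k$ can tilt toward the fixed point by an
angle of only $O(\Gamma\theta)$, which limits the progress per step to
$O(\Gamma\theta^2)$. With noise, the initial error and the noise turn out to be
governed by one path in the complex plane. The initial error is reduced only if
this path travels from $1$ toward $0$, and the noise contributes $\sigma^2$
times the sum of its squared increments. We prove that for a damped schedule
the trip costs at least a constant times $\min\{1/\Gamma,1/(K\theta^2)\}$.

\subsection{A matching schedule and the minimax rate}

\paragraph{Block schedule.}
Suppose that $\min\{\gamma,K\}\ge16$, and set
\begin{equation}\label{eq:nuw}
 n=\left\lfloor\frac{\min\{\gamma,K\}}4\right\rfloor,\qquad
 u=\frac1{4n},\qquad w=\frac8{n+8}.
\end{equation}
A \emph{block} consists of $n$ iterations with
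\begin{equation}\label{eq:blockpar}
 \alpha_k=0,\qquad\lambda_k=u,\qquad
 \beta_k=\begin{cases}0&\text{in the first iteration of the block},\\
 (1-w-u)/u&\text{in the others}.\end{cases}
\end{equation}
Let $J$ be the largest integer of the form $2^L-1$ with $J\le K/n$. We run
$J-1$ blocks, then the $n-1$ updates of the softplus schedule of
\citet{yang2026} with horizon $n$ and tuning parameter $a=1$, and then stay
idle. Each block plays the role of a relaxed proximal step with stepsize of
order $n$. The final phase converts a small proximal residual into a small
fixed-point residual.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $K\ge2$ and $\gamma\ge0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a damped schedule with gap at most $\gamma$, depending only on
$K$ and $\gamma$, such that on every instance
\[
 \rms{Gx_K}\le C\left(\frac D{\sqrt{\Gamma K}}
 +\frac{\sigma\log K}{\sqrt\Gamma}\right).
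\]
If $\min\{\gamma,K\}\ge16$, the block schedule has this property.
\item There is a schedule with $\alpha_k=\beta_k=0$, depending on $K$ and
$\sigma/D$, such that $\rms{Gx_K}\le C(D/\sqrt K+\sqrt{\sigma D}/K^{1/4})$ on
every instance.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:upper}. Part~(b) is the familiar order for
stochastic KM. We include a proof because we need it for the last iterate and
without logarithms.

\paragraph{Minimax residual.}
Let $\mathcal R^\star(K,\gamma)$ be the infimum, over damped schedules with gap
at most $\gamma$, of the supremum of $\rms{Gx_K}$ over instances. Define
\[
 \Phi(\ell)=\min\left\{D,\ \ \frac{D}{\sqrt K}+\frac{\sqrt{\sigma D}}{K^{1/4}},
 \ \ \frac{D}{\sqrt{\Gamma K}}+\frac{\sigma\ell}{\sqrt\Gamma}\right\}.
\]

\begin{corollary}[Minimax rate]\label{cor:minimax}
For all $K\ge2$, $D>0$ and $\sigma,\gamma\ge0$,
\[
 c\,\Phi(1)\le\mathcal R^\star(K,\gamma)\le C\,\Phi(\log K).
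\]
\end{corollary}

For example, let $\gamma=K^p$ with $0\le p\le1$. With an exact oracle the best
rate is $K^{-(1+p)/2}$, so every increase of $p$ helps. With fixed $\sigma>0$
it is $K^{-\max\{1/4,\,p/2\}}$ up to a logarithm, so the exponent does not move
until $p$ exceeds $1/2$.

\paragraph{Threshold in the sample complexity.}
Let $K^\star(\epsilon,\gamma)$ be the least $K\ge2$ with
$\mathcal R^\star(K,\gamma)\le\epsilon$.

\begin{corollary}[Threshold]\label{cor:threshold}
There are absolute constants $c,C$ such that the following holds for
$0<\epsilon\le c\min\{D,\sigma\}$ and $\ell=\log((D+\sigma)/\epsilon)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $1+\gamma\le c\,\sigma^2/\epsilon^2$, then
$K^\star(\epsilon,\gamma)=\Theta(\sigma^2D^2/\epsilon^4)$. If
$1+\gamma\le c\,\sigma/\epsilon$, this remains true when undamped schedules are
admitted.
\item If $\gamma\ge C\sigma^2\ell^2/\epsilon^2$, then
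\[
 K^\star(\epsilon,\gamma)=O\left(\frac D\epsilon+\frac{D^2}{\gamma\epsilon^2}
 +\frac{\sigma^2\ell^2}{\epsilon^2}\right),
\]
and the same expression without $\ell^2$ is a lower bound up to a constant.
\end{enumerate}
\end{corollary}

Both corollaries are derived in Appendix~\ref{app:cor}. The middle term in~(b)
is at most $D^2/\sigma^2$. For fixed $D$ and $\sigma$, enlarging the gap by a
factor $O(\ell^2)$ thus lowers the complexity from $\epsilon^{-4}$ to
$\widetilde O(\epsilon^{-2})$.

\section{Conclusion}

The worst-case speed of iKM with nonnegative coefficients is governed by the
gap between its two extrapolations. Coefficients in $[0,1]$ cannot improve the
order of plain KM, with or without noise, however they are chosen. The
guarantee of \citet{yang2026} requires a gap proportional to the horizon, which
is what their schedule uses.

Two points remain unresolved, both in the stochastic case. First, we locate the
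threshold only within the window between $\sigma^2/\epsilon^2$ and
$\sigma^2\ell^2/\epsilon^2$. Second, for undamped schedules our
$\epsilon^{-4}$ bound stops at gaps of order $\sigma/\epsilon$. We do not know
whether momentum coefficients above one can help on general nonexpansive maps
when $\sigma/\epsilon\ll\gamma\ll\sigma^2/\epsilon^2$.

\appendix

\section{Proofs of the lower bounds}

\subsection{Auxiliary lemmas}

Throughout this appendix $T$ is multiplication by $e^{i\theta}$, with
$0<\theta\le\pi/3$. Its only fixed point is $0$. Define the sector
\[
 \cC[\varphi_1,\varphi_2]=\{te^{i\varphi}:t\ge0,\
 \varphi_1\le\varphi\le\varphi_2\},
\]
which is a convex cone when $\varphi_2-\varphi_1\le\pi$. Put
\[
 s=e^{i\theta}-1,\qquad\kappa=\arg s=\frac{\pi+\theta}2,\qquad
 \tau_k=(1-\lambda_k)\alpha_k+\lambda_k\beta_ke^{i\theta}
 =m_k+\lambda_k\beta_ks .
\]
Then $|s|=2\sin(\theta/2)$, $\norm{Gx}=|s|\norm x$ and
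$\tau_k\in\cC[0,\theta]$. The iteration \eqref{eq:ikm} reads
\begin{equation}\label{eq:forward}
 d_{k+1}=\tau_kd_k+\lambda_ksx_k+\lambda_k\xi_k,\qquad d_1=0 .
\end{equation}

\begin{lemma}[Sectors]\label{lem:sector}
Let $0\le\psi<\pi/2$, $q\in\cC[0,\pi/2+\psi]$ and $\phi=\arg(1+q)$. Then
\[
 0\le\phi\le\arg q,\qquad\arg\frac q{1+q}=\arg q-\phi,\qquad
 |1+q|\ge|1+q|\cos(\psi-\phi)\ge\cos\psi .
\]
Moreover, $|\arg(1+q)|\le\frac\pi2|q|$ for every complex $q$ with $|q|<1$.
\end{lemma}

\begin{proof}
The point $1+q$ lies in the cone generated by $1$ and $q$, which gives the
first two claims. The third follows from $\Re(e^{-i\psi}q)\ge0$, and the last
from $|\arg(1+q)|\le\arcsin|q|$.
\end{proof}

\paragraph{The reversed recursion.}
Given a schedule and $\rho\ge0$, define complex numbers by $a_0=1$,
$b_0=1+\rho$ and
\begin{equation}\label{eq:backward}
 a_{j+1}=a_j+\lambda_{K-1-j}\,s\,b_j,\qquad
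 b_{j+1}=a_{j+1}+\tau_{K-1-j}\,b_j,\qquad0\le j\le K-2 .
\end{equation}
Let $\cE=\sum_{j=0}^{K-2}|a_{j+1}-a_j|^2$. The next lemma is proved in
Appendix~\ref{app:energy}.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $\theta\le1/4$, let the schedule have gap at most $\gamma$, and let
$\Lambda$ be as in Theorem~\ref{thm:lower}(b). If
\begin{equation}\label{eq:smallenergy}
 200^2\max\{\Lambda,K\theta^2\}\,\cE\le1,
\end{equation}
then $|a_{K-1}|\ge1/2$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:nogap}}\label{app:nogap}

\paragraph{Step 1: the lower bound.}
Work in $\mathbb C$ with $x_1=D$ and $\sin^2(\theta/2)=1/K$. Since $K\ge4$, we
have $\theta\le\pi/3$. Define
\begin{equation}\label{eq:rh}
 r_k=\frac{d_k}{x_k},\qquad h_k=\min_{\rho\ge0}|x_k+\rho d_k| .
\end{equation}
We show by induction that $h_k\ge D\cos^{k-1}(\theta/2)$ and
$r_k\in\cC[0,\kappa]$. Both claims hold for $k=1$.

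Assume them for $k$. Then $|z_k|\ge h_k>0$, and Lemma~\ref{lem:sector} gives
$d_k/z_k=r_k/(1+\beta_kr_k)\in\cC[0,\kappa]$. Because
$y_k=z_k+(\alpha_k-\beta_k)d_k$, we have
\[
 x_{k+1}=z_k(1+q),\qquad d_{k+1}=z_k\Big(q+\beta_k\frac{d_k}{z_k}\Big),\qquad
 q=(1-\lambda_k)(\alpha_k-\beta_k)\frac{d_k}{z_k}+\lambda_ks .
\]
The assumption $\beta_k\le\alpha_k$ puts $q$, and hence $d_{k+1}/z_k$, in
$\cC[0,\kappa]$. Thus $x_{k+1}+\rho d_{k+1}\in z_k(1+\cC[0,\kappa])$ for all
$\rho\ge0$, and Lemma~\ref{lem:sector} yields $h_{k+1}\ge h_k\cos(\theta/2)$.

Next, $r_{k+1}=(d_{k+1}/z_k)/(1+q)$ lies in $\cC[-\kappa,\kappa]$. By
\eqref{eq:forward}, $d_{k+1}/x_k=\tau_kr_k+\lambda_ks\in\cC[0,\kappa+\theta]$,
and $\kappa+\theta\le\pi$. Therefore
$\Im(d_{k+1}\overline{x_{k+1}})=\Im(d_{k+1}\overline{x_k})\ge0$, so
$r_{k+1}\in\cC[0,\kappa]$. This completes the induction. Since
$|s|=2/\sqrt K$, the bound on $h_K$ gives \eqref{eq:nogap}.

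\paragraph{Step 2: the upper bound.}
\citet[Eq.~(4.4)]{gu2019} prove that the iterates $w^{j+1}=Pw^j$ of the
resolvent $P$ of a maximal monotone operator with a zero $w^\star$ satisfy
\[
 \norm{w^N-Pw^N}^2\le\frac{N^N}{(N+1)^{N+1}}\norm{w^0-w^\star}^2 .
\]
Their proof involves only the Gram matrix of the finitely many vectors
$w^j-w^\star$, so it is valid in any Hilbert space. Apply it with $P=(I+T)/2$
and $N=K-1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Steps 1 and 2 prove part~(a), and Step 3 proves part~(b).

\paragraph{Step 1: the velocity cannot tilt far inward.}
Work in $\mathbb C$ with $x_1=D$, and set
\[
 \theta=\frac1{14\sqrt{\Gamma K}},\qquad\Psi=6\Gamma\theta,
 \qquad\text{so that}\qquad\Psi+\theta\le7\Gamma\theta\le\frac12 .
\]
Keep the notation \eqref{eq:rh}. By \eqref{eq:forward},
\begin{equation}\label{eq:riccati}
 q_k\coloneqq\frac{d_{k+1}}{x_k}=\tau_kr_k+\lambda_ks
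 =m_kr_k+\lambda_ks(1+\beta_kr_k),\qquad r_{k+1}=\frac{q_k}{1+q_k}.
\end{equation}
For $0\le\psi\le\Psi$, this and Lemma~\ref{lem:sector} give
\begin{equation}\label{eq:onestep}
 r_k\in\cC[0,\tfrac\pi2+\psi]\quad\Longrightarrow\quad
 x_{k+1}\ne0\ \text{ and }\ q_k,r_{k+1}\in\cC[0,\tfrac\pi2+\psi+\theta].
\end{equation}
We claim that $r_k\in\cC[0,\pi/2+\Psi]$ for all $k\le K$. If $\Gamma=K$, this
follows by iterating \eqref{eq:onestep} from $r_1=0$. If $\Gamma=1+\gamma$, we
prove the stronger statement $r_k\in\mathcal A\cup\mathcal B$, where
\[
 \mathcal A=\cC[0,\tfrac\pi2+\Psi-\theta],\qquad
 \mathcal B=\{r\in\cC[0,\tfrac\pi2+\Psi]:|r|\le3\theta\}.
\]
Suppose that $r_k\in\mathcal A\cup\mathcal B$ and $r_{k+1}\notin\mathcal A$,
and let $\phi=\arg(1+q_k)$. Then
\[
 \tfrac\pi2+\Psi-\theta<\arg r_{k+1}=\arg q_k-\phi\le\arg q_k
 \le\tfrac\pi2+\Psi+\theta .
\]
Hence $\phi<2\theta$, and both arguments lie in $[\pi/2,\pi/2+1/2]$, where the
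sine is at least $7/8$. The law of sines in the triangle with vertices
$0,1,1+q_k$ gives
\[
 |r_{k+1}|=\frac{\sin\phi}{\sin\arg q_k}\le\frac{16}7\theta,\qquad
 |q_k|=\frac{\sin\phi}{\sin\arg r_{k+1}}\le\frac{16}7\theta .
\]
To conclude that $r_{k+1}\in\mathcal B$, it remains to show that
$q_k\in\cC[0,\pi/2+\Psi]$. If $r_k\in\mathcal A$, this is \eqref{eq:onestep}.
Otherwise $|r_k|\le3\theta$, and both $r_k$ and $e^{i\theta}r_k$ have argument
in $[\pi/2,\pi/2+1/2]$. Then $|q_k|\ge\Im(\tau_kr_k)\ge\frac78m_k|r_k|$, so
$m_k|r_k|\le3\theta$. By \eqref{eq:beta}, $\beta_k|r_k|\le3\Gamma\theta$, and
Lemma~\ref{lem:sector} gives $0\le\arg(1+\beta_kr_k)\le5\Gamma\theta$. Thus
both $m_kr_k$ and $\lambda_ks(1+\beta_kr_k)$ lie in $\cC[0,\pi/2+\Psi]$. By
\eqref{eq:riccati}, so does $q_k$.

\paragraph{Step 2: the forward ray approaches the origin slowly.}
Let $\psi_k=(\arg r_k-\pi/2)_+\le\Psi$, so that $h_k=|x_k|\cos\psi_k$. Since
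$x_{k+1}+\rho d_{k+1}=x_k(1+(1+\rho)q_k)$, Lemma~\ref{lem:sector} and
\eqref{eq:onestep} give $h_{k+1}\ge|x_k|\cos(\psi_k+\theta)$. Consequently,
\[
 \log\frac{h_{k+1}}{h_k}\ge-\int_{\psi_k}^{\psi_k+\theta}\tan y\,dy
 \ge-\theta\tan(7\Gamma\theta)\ge-8\Gamma\theta^2 .
\]
Summing gives $h_K\ge e^{-8/196}D\ge0.95D$. As $|s|\ge0.99\,\theta$, we obtain
$\norm{Gx_K^\rho}\ge0.94\,\theta D\ge D/(15\sqrt{\Gamma K})$.

\paragraph{Step 3: the noisy instance.}
We may assume that $\sigma>0$. Work in $\mathbb C^K$ with standard basis
$f_0,\dots,f_{K-1}$, and set
\[
 \theta=\min\Big\{\frac14,\ \frac{\sqrt{\sigma/D}}{K^{1/4}}\Big\},\qquad
 x_1=Df_0,\qquad\xi_k=\pm\sigma f_k,
\]
with independent uniform signs. This oracle satisfies \eqref{eq:oracle}. Fix
any signs and any schedule, and put $V_k=a_{K-k}x_{k-1}+b_{K-k}d_k$. Then
$V_1=a_{K-1}x_1$ and $V_K=x_K^\rho$. With $j=K-1-k$, equations
\eqref{eq:forward} and \eqref{eq:backward} give
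\[
 V_{k+1}=a_jx_k+b_j(\tau_kd_k+\lambda_ksx_k+\lambda_k\xi_k)
 =a_{j+1}x_k+\tau_kb_jd_k+\lambda_kb_j\xi_k=V_k+\lambda_kb_j\xi_k .
\]
Since $s\lambda_kb_j=a_{j+1}-a_j$ and the vectors $x_1,\xi_1,\dots,\xi_{K-1}$
occupy different complex coordinates,
\[
 \norm{Gx_K^\rho}^2=|s|^2D^2|a_{K-1}|^2+\sigma^2\cE .
\]
Either \eqref{eq:smallenergy} fails or, by Lemma~\ref{lem:energy},
$|a_{K-1}|\ge1/2$. Hence
\[
 \norm{Gx_K^\rho}\ge\min\left\{\frac{|s|D}2,\ \frac\sigma{200\sqrt\Lambda},\
 \frac\sigma{200\,\theta\sqrt K}\right\}.
\]
Part~(b) follows from $|s|\ge0.99\,\theta$ and the choice of $\theta$. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

\paragraph{Step 1: normalization.}
If $\Lambda=K$, then $|a_{K-1}-1|\le\sqrt{K\cE}\le1/200$ and we are done. We
may therefore assume that $\Lambda=1+\gamma$ in the damped case and
$\Lambda=(1+\gamma)^2$ otherwise.

Suppose for contradiction that some $|a_N|<1/2$, and take the first such $N$.
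In step $j$ we write $\lambda,\beta,m,\tau$ for the parameters with index
$K-1-j$. For $j<N$, define
\[
 v_j=\frac{b_j}{a_j},\qquad\omega_j=\lambda sv_j=\frac{a_{j+1}-a_j}{a_j}.
\]
With $\Delta=2\sqrt\cE$, the choice of $N$ and \eqref{eq:smallenergy} give
\begin{equation}\label{eq:Delta}
 \sum_{j<N}|\omega_j|^2\le\Delta^2,\qquad\sqrt\Lambda\,\Delta\le\frac1{100},
 \qquad\theta\sum_{j<N}|\omega_j|\le\theta\sqrt K\Delta\le\frac1{100}.
\end{equation}
In particular $a_N=\prod_{j<N}(1+\omega_j)\ne0$, so $v_N=b_N/a_N$ is also
defined. Put $\hat v_j=v_j/(1+\omega_j)$ and
$\hat\omega_j=\omega_j/(1+\omega_j)$, and note that
$|\hat\omega_j|\le2|\omega_j|$. Then \eqref{eq:backward} becomes
\begin{equation}\label{eq:v}
 v_0=1+\rho,\qquad v_{j+1}=1+\tau\hat v_j=1+m\hat v_j+\beta\hat\omega_j .
\end{equation}
Steps 2--4 reach a contradiction for damped schedules, and Step 5 does so in
general.

\paragraph{Step 2: a potential, and the effect of dividing by $1+\omega_j$.}
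Define
\[
 S(v)=\begin{cases}\sin(\tfrac12\arg v),&\Im v>0,\\0,&\Im v\le0,\end{cases}
 \qquad W(v)=2|v|S(v)^2,\qquad
 \ell_j=|\omega_j|\Big(2S(v_j)+\frac\theta2\Big).
\]
Thus $W(v)=|v|-\Re v$ when $\Im v>0$, and $\ell_j\le0.03$. Since
$-\Re\omega_j=|\omega_j|\sin(\arg v_j+\theta/2)\le\ell_j$,
\begin{equation}\label{eq:loss}
 |1+\omega_j|\ge1-\ell_j .
\end{equation}
We claim that $S(\hat v_j)\le(1+2\ell_j)S(v_j)$. This is trivial unless
$\Im\hat v_j>0$. In that case $1/\hat v_j=1/v_j+\lambda s$ and $\Im s>0$ force
$\Im v_j>0$, and $\arg\hat v_j=\arg v_j-\arg(1+\omega_j)$. If
$\arg v_j\le\pi/3$, then $\Im\omega_j\ge0$ because $\pi/3+\kappa<\pi$, and so
$S(\hat v_j)\le S(v_j)$. If $\arg v_j>\pi/3$, then $S(v_j)\ge1/2$ and
$\ell_j\ge|\omega_j|$, so Lemma~\ref{lem:sector} gives
$S(\hat v_j)\le S(v_j)+|\omega_j|\le(1+2\ell_j)S(v_j)$. The claim and
\eqref{eq:loss} yield
\begin{equation}\label{eq:Wflow}
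 W(\hat v_j)\le\frac{(1+2\ell_j)^2}{1-\ell_j}W(v_j)\le e^{6\ell_j}W(v_j).
\end{equation}

\paragraph{Step 3: dissipation.}
For a damped schedule we show that
\begin{equation}\label{eq:Wdiss}
 W(v_{j+1})+S(v_{j+1})^2\le W(\hat v_j)+\beta^2|\hat\omega_j|^2 .
\end{equation}
We may assume that $\Im v_{j+1}>0$, since otherwise the left side vanishes. We
first find a decomposition
\[
 v_{j+1}=1+p+\zeta,\qquad|p|-\Re p\le W(\hat v_j),\qquad
 |\zeta|\le\beta|\hat\omega_j| .
\]
If $\Im\hat v_j>0$, take $p=m\hat v_j$ and $\zeta=\beta\hat\omega_j$ in
\eqref{eq:v}, and use $m\le1$. If $\Im\hat v_j\le0$, then $\tau\hat v_j$ lies
in $\cC[-\pi,\theta]$ and has positive imaginary part, so it lies in
$\cC[0,\theta]$. Take $p=\Re(\tau\hat v_j)\ge0$ and
$\zeta=i\Im(\tau\hat v_j)$, and note that
$0<\Im(\tau\hat v_j)=m\Im\hat v_j+\beta\Im\hat\omega_j\le\beta|\hat\omega_j|$.

Now let $S=S(v_{j+1})$ and $g=v_{j+1}/|v_{j+1}|-1$. In the real inner product
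on $\mathbb C$ we have $\ip g1=-2S^2$, $\ip gp\le|p|-\Re p$ and $|g|=2S$.
Therefore
\[
 W(v_{j+1})=\ip g{1+p+\zeta}\le-2S^2+W(\hat v_j)+2S|\zeta|
 \le W(\hat v_j)-S^2+|\zeta|^2,
\]
which proves \eqref{eq:Wdiss}.

\paragraph{Step 4: conclusion for damped schedules.}
By \eqref{eq:beta}, $\beta\le1+\gamma=\Lambda$. Combining \eqref{eq:Wflow} and
\eqref{eq:Wdiss},
\begin{equation}\label{eq:Wrec}
 W(v_{j+1})+S(v_{j+1})^2\le e^{6\ell_j}W(v_j)+4\Lambda^2|\omega_j|^2,
 \qquad W(v_0)=S(v_0)=0 .
\end{equation}
Let $L_t=\sum_{j<t}\ell_j$. We show by induction that $L_t\le1/10$ for
$0\le t\le N$. Suppose that this holds for some $t<N$. Multiplying
\eqref{eq:Wrec} by $e^{-6L_{j+1}}$ and summing over $j<t$ gives
\[
 \sum_{j\le t}S(v_j)^2\le4e^{0.6}\Lambda^2\Delta^2\le9\Lambda^2\Delta^2 .
\]
By Cauchy--Schwarz and \eqref{eq:Delta},
\[
 L_{t+1}\le2\Delta\cdot3\Lambda\Delta+\frac1{200}
 \le\frac6{10^4}+\frac1{200}<\frac1{10}.
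\]
Hence \eqref{eq:loss} gives $|a_N|\ge1-L_N\ge9/10$, a contradiction.

\paragraph{Step 5: arbitrary schedules.}
Now $\Lambda=(1+\gamma)^2$. By \eqref{eq:beta}, in step $j$ we can write
$\beta=\nu_jm+\gamma_j$ with $\nu_j\in[0,1]$ and $\gamma_j\in[0,\gamma]$. Then
\eqref{eq:v} reads
\[
 v_{j+1}=1+\gamma_j\hat\omega_j+p_{j+1},\qquad
 p_{j+1}=m\,\frac{v_j+\nu_j\omega_j}{1+\omega_j},
\]
and $v_0=1+p_0$ with $p_0=\rho$. Set $\omega_{-1}=0$ and
$\delta_j=4\gamma|\omega_{j-1}|+2|\omega_j|$. By \eqref{eq:Delta},
$(\sum_{j<N}\delta_j^2)^{1/2}\le4(1+\gamma)\Delta\le0.04$. Define
\[
 \phi_0=0,\qquad\psi_j=\max\{\phi_j,\delta_j\},\qquad
 \chi_j=\arg(1+\omega_j),\qquad\phi_{j+1}=(\psi_j-\chi_j)_+ .
\]
We show by induction that $\phi_j\le0.04$ and $p_j\in\cC[-\kappa,\phi_j]$. This
is clear for $j=0$; assume it for some $j<N$. Each of $v_j$ and
$v_j+\nu_j\omega_j$ is the sum of $p_j$ and a number within $\delta_j/2$ of
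$1$. Both are therefore nonzero elements of the pointed convex cone
$\cC[-\kappa,\psi_j]$. It follows that $\omega_j\in\cC[0,\kappa+\psi_j]$, and
Lemma~\ref{lem:sector} gives $0\le\chi_j\le\kappa+\arg v_j$. Moreover,
$v_j+\nu_j\omega_j=v_j(1+\nu_j\lambda s)$ with
$1+\nu_j\lambda s\in\cC[0,\theta]$, so its argument lies in
$[\arg v_j,\psi_j]$. Hence $p_{j+1}\in\cC[-\kappa,\psi_j-\chi_j]$ and
$\phi_{j+1}\le\psi_j\le0.04$, which completes the induction.

Apply Lemma~\ref{lem:sector} with $q=\omega_j$ and $\psi=\psi_j+\theta/2$. Since
$\tan y\le2y_+$ on $(-\pi/2,1]$,
\[
 \log|1+\omega_j|\ge-\int_0^{\chi_j}\tan\Big(\psi_j+\frac\theta2-y\Big)dy
 \ge-\theta\chi_j-(\psi_j^2-\phi_{j+1}^2).
\]
Sum over $j<N$, using $\chi_j\le2|\omega_j|$, $\psi_j^2\le\phi_j^2+\delta_j^2$
and \eqref{eq:Delta}. The terms $\phi_j^2$ telescope, and we get
$\log|a_N|\ge-0.02-0.04^2>-\log2$, a contradiction. \qed

\section{Proofs of the upper bounds and the corollaries}

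\subsection{Auxiliary lemmas}

For $n\ge4$ and $w=8/(n+8)$, let $p(x)$ be the unique solution of
\begin{equation}\label{eq:prox}
 p=wx+(1-w)Tp,\qquad\text{equivalently}\qquad Gp+\frac8n(p-x)=0 .
\end{equation}
It exists by the contraction principle. We quote the following estimate for the
final phase.

\begin{lemma}[\citealp{yang2026}]\label{lem:softplus}
Let $n\ge4$. The softplus schedule with horizon $n$ and $a=1$ satisfies
$\alpha_1=\beta_1=0$, $\alpha_k\ge0$, $0\le\beta_k<2n$, $0<\lambda_k<1$ and
$m_k<1$. Started at $x$ under the oracle \eqref{eq:oracle}, its $n-1$ updates
produce a point $x'$ with
\[
 \rms{Gx'}\le\Big(1+\frac1{\log2}\Big)
 \left(\frac{8\sqrt2}n\norm{x-p(x)}+\frac{8\sigma\log n}{\sqrt n}\right).
\]
\end{lemma}

The parameter bounds come from Lemma~1 of that paper and its proof
(Appendix~B.2 there), where $m_k$ is the product $u_k\beta_k$ and where
$\beta_k<2n(2+\log n)/(3\log n)$ is obtained. The residual bound is the one
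established in the proof of their Theorem~1 (Appendix~B.3 there). We keep their
exact value $\sqrt{\Psi_1}=\sqrt2\,(8/n)\norm{x-p(x)}$ of the initial
potential, which they go on to bound by the distance to the fixed-point set.

In a block started at $X$, index the iterations by $t=0,\dots,n-1$. By
\eqref{eq:blockpar}, the iteration \eqref{eq:ikm} becomes
\begin{equation}\label{eq:block}
 x_0=z_0=X,\qquad x_{t+1}=(1-u)x_t+u\widehat T(z_t),\qquad
 z_{t+1}=wx_t+(1-w)\widehat T(z_t).
\end{equation}
Put $\widehat UX=2x_n-X$, so that the block outputs $(X+\widehat UX)/2$. Let
$U$ be the same map computed with the exact oracle. The next two lemmas are
proved in Appendix~\ref{app:aux}.

\begin{lemma}[One block]\label{lem:block}
The map $U$ is nonexpansive, fixes every fixed point of $T$, and satisfies
$\norm{x-p(x)}\le9\norm{x-Ux}$ for all $x$. If $X$ and $Y$ are square-integrable
and known at the start of the block, then
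\begin{equation}\label{eq:blocknoise}
 \E\norm{\widehat UX-UY}^2\le\E\norm{X-Y}^2+n\sigma^2 .
\end{equation}
\end{lemma}

\begin{lemma}[Last iterate]\label{lem:last}
Let $I-F$ be nonexpansive with $Fp^\star=0$, and let $J=2^L-1$. Split
$\{1,\dots,J\}$ into consecutive stages $\cI_1,\dots,\cI_L$ with
$|\cI_l|=2^{L-l}$. Let $\eta_1,\dots,\eta_L\in(0,1/2]$ satisfy
$\eta_l/2\le\eta_{l+1}\le\eta_l$. Let $X_1,\dots,X_{J+1}$ be a
square-integrable adapted process with $\norm{X_1-p^\star}\le D$. Suppose that
for every $j\in\cI_l$ and every square-integrable $Y$ known at time $j$,
\begin{equation}\label{eq:drift}
 \E\norm{X_{j+1}-(Y-\eta_lFY)}^2\le\E\norm{X_j-Y}^2
 -\frac{\eta_l}4\E\norm{FX_j-FY}^2+\eta_l^2\nu^2 .
\end{equation}
Then
\[
 \rms{FX_J}\le\frac{2D}{\sqrt{2^{L-1}\eta_1}}+7\nu\sum_{l=1}^L\sqrt{\eta_l}.
\]
\end{lemma}

The point $X_{J+1}$ is used only in the analysis. In both applications below we
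define it by one further step with the exact oracle. All iterates are
square-integrable because $T$ is Lipschitz.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Step 1: no inertia.}
Let $J=2^L-1\le K$ with $L$ maximal, so that $2^{L-1}>K/4$. Fix
$\eta\in(0,1/2]$. Run $J-1$ KM steps, with $\lambda_j=\eta_l=2^{1-l}\eta$ for
$j\in\cI_l$, and then stay idle. Nonexpansiveness and \eqref{eq:oracle} give
\[
 \E\norm{x_{j+1}-(Y-\eta_lGY)}^2\le\E\norm{x_j-Y}^2
 -\eta_l(1-\eta_l)\E\norm{Gx_j-GY}^2+\eta_l^2\sigma^2 .
\]
Thus Lemma~\ref{lem:last} applies with $F=G$ and $\nu=\sigma$, and
\[
 \rms{Gx_K}\le\frac{4D}{\sqrt{K\eta}}+24\sigma\sqrt\eta .
\]
The choice $\eta=\min\{1/2,D/(\sigma\sqrt K)\}$ proves~(b). If
$\min\{\gamma,K\}<16$, then $\Gamma<17$, and the choice $\eta=1/2$ proves~(a).

\paragraph{Step 2: the block schedule is admissible.}
Let $\min\{\gamma,K\}\ge16$, so that $n\ge4$ and $n\ge\Gamma/8$. In a block we
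have $0\le\beta_k<4n\le\gamma$ and $m_k=u\beta_k<1$. Together with
Lemma~\ref{lem:softplus}, this shows that the schedule is damped and has gap at
most $\gamma$. It makes $Jn-1\le K-1$ non-idle updates. Each block and the
final phase begin with $\alpha_k=\beta_k=0$, so the velocity they inherit plays
no role.

\paragraph{Step 3: the residual of the block schedule.}
Let $X_1=x_1$, let $X_{j+1}=(X_j+\widehat UX_j)/2$ be the output of block $j$,
and let $F=I-U$. By the parallelogram law,
\[
 \norm{X_{j+1}-(Y-\tfrac12FY)}^2=\tfrac12\norm{X_j-Y}^2
 +\tfrac12\norm{\widehat UX_j-UY}^2
 -\tfrac14\norm{(FX_j-FY)+(UX_j-\widehat UX_j)}^2 .
\]
The last squared norm is at least
$\frac12\norm{FX_j-FY}^2-\norm{\widehat UX_j-UX_j}^2$. Applying
\eqref{eq:blocknoise} twice gives \eqref{eq:drift} with $\eta_l\equiv1/2$ and
$\nu^2=3n\sigma^2$. Since $2^{L-1}>K/(4n)$, Lemmas~\ref{lem:block}
and~\ref{lem:last} yield
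\[
 \rms{X_J-p(X_J)}\le9\rms{FX_J}\le9\big(6D\sqrt{n/K}+9L\sigma\sqrt n\big).
\]
Finally, apply Lemma~\ref{lem:softplus} conditionally on the history up to
$X_J$. Since $L\le\log_2K$ and $n\le K$, we obtain
$\rms{Gx_K}=O(D/\sqrt{nK}+\sigma\log K/\sqrt n)$, which proves~(a). \qed

\subsection{Proofs of Corollaries~\ref{cor:minimax}
and~\ref{cor:threshold}}\label{app:cor}

Put $M=\min\{D,\sqrt{\sigma D}/K^{1/4},\sigma/\sqrt\Gamma\}$. An exact instance
is admissible for every $\sigma$, so Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:both}
 \mathcal R^\star(K,\gamma)\ge
 \max\left\{\frac D{15\sqrt{\Gamma K}},\ \frac M{200}\right\}.
\end{equation}

\paragraph{Corollary~\ref{cor:minimax}.}
If $M$ equals $D$ or $\sigma/\sqrt\Gamma$, then $\Phi(1)\le D/\sqrt{\Gamma K}+M$.
Otherwise $M=\sqrt{\sigma D}/K^{1/4}<\sigma$, so $D/\sqrt K=M^2/\sigma\le M$
and $\Phi(1)\le2M$. The lower bound follows from \eqref{eq:both}. The upper
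bound follows from Theorem~\ref{thm:upper} and the idle schedule, whose
residual is at most $2D$.

\paragraph{Corollary~\ref{cor:threshold}.}
Take $c<200^{-2}$, and suppose that $\mathcal R^\star(K,\gamma)\le\epsilon$. By
\eqref{eq:both}, $M\le200\epsilon<D$.

In case~(a) we also have $\sigma/\sqrt\Gamma>200\epsilon$. Hence
$\sqrt{\sigma D}/K^{1/4}\le200\epsilon$, that is,
$K=\Omega(\sigma^2D^2/\epsilon^4)$. For undamped schedules the same argument
applies with $\sigma/\sqrt\Lambda\ge\sigma/(1+\gamma)>200\epsilon$.
Theorem~\ref{thm:upper}(b) gives the matching upper bound, because
$\epsilon\le\sigma$.

In case~(b), the inequality $M\le200\epsilon<D$ and $\Gamma\le K$ force
$K=\Omega(\sigma^2/\epsilon^2)$, and $D/\sqrt{\Gamma K}\le15\epsilon$ forces
$K=\Omega(D/\epsilon+D^2/(\gamma\epsilon^2))$. Conversely, take
$K=\lceil C(D/\epsilon+D^2/(\gamma\epsilon^2)+\sigma^2\ell^2/\epsilon^2)\rceil$
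with $C\ge1$. Then $\Gamma K\ge CD^2/\epsilon^2$,
$\Gamma\ge C\sigma^2\ell^2/\epsilon^2$ and $\log K=O(\ell+\log C)$. The bound
in Theorem~\ref{thm:upper}(a) is then $O(\epsilon(1+\log C)/\sqrt C)$, which is
at most $\epsilon$ for a large enough absolute constant $C$. \qed

\subsection{Proofs of the auxiliary lemmas}\label{app:aux}

\subsubsection{Proof of Lemma~\ref{lem:block}}

\paragraph{Step 1: stability.}
Let $(\bar x_t,\bar z_t)$ be the exact block started at $Y$. By
\eqref{eq:oracle} and nonexpansiveness,
\[
 \E\norm{\widehat T(z_t)-T\bar z_t}^2\le\E\norm{z_t-\bar z_t}^2+\sigma^2 .
\]
Both updates in \eqref{eq:block} are convex combinations. By induction,
$\E\norm{x_t-\bar x_t}^2$ and $\E\norm{z_t-\bar z_t}^2$ are therefore at most
$\E\norm{X-Y}^2+t\sigma^2$. Moreover,
\[
 \widehat UX=\big(2(1-u)^n-1\big)X+\sum_{t=0}^{n-1}2u(1-u)^{n-1-t}\,\widehat T(z_t)
\]
is a convex combination, because $(1-u)^n\ge3/4$. The same weights express $UY$
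in terms of $Y$ and the points $T\bar z_t$. Convexity of the squared norm gives
\eqref{eq:blocknoise}. Its noiseless case shows that $U$ is nonexpansive. An
exact block started at a fixed point of $T$ does not move.

\paragraph{Step 2: displacement.}
Consider the exact block started at $x$. Let $p=p(x)$ and $R=\norm{x-Tp}$, so
that $\norm{x-p}=(1-w)R\le R$. We claim that for $0\le t\le n$,
\begin{equation}\label{eq:track}
 \norm{x_t-x}\le2tuR\le\frac R2,\qquad
 \norm{z_t-p}\le\frac R2\big(1+(1-w)^t\big).
\end{equation}
This holds for $t=0$. If it holds for some $t<n$, then
$\norm{Tz_t-x}\le\norm{z_t-p}+R\le2R$, which gives the first bound for $t+1$.
Subtracting \eqref{eq:prox} from \eqref{eq:block} gives
$\norm{z_{t+1}-p}\le w\norm{x_t-x}+(1-w)\norm{z_t-p}$, which gives the second.

Let $g_t=R-\norm{x_t-Tp}$, so that $g_0=0$. By \eqref{eq:block} and
\eqref{eq:track},
\[
 g_{t+1}\ge(1-u)g_t+u(R-\norm{z_t-p})\ge(1-u)g_t+\frac{uR}2\big(1-(1-w)^t\big).
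\]
Since $(1-u)^n\ge3/4$ and $1/w=n/8+1\le3n/8$, we obtain
\[
 g_n\ge\frac34\cdot\frac{R}{8n}\Big(n-\frac1w\Big)\ge\frac{15}{256}R .
\]
Hence $\norm{x-Ux}=2\norm{x-x_n}\ge2g_n\ge R/9\ge\norm{x-p}/9$. \qed

\subsubsection{Proof of Lemma~\ref{lem:last}}

Let $\varrho_l=\min_{j\in\cI_l}\rms{FX_j}$. Summing \eqref{eq:drift} over
$\cI_1$ with $Y=p^\star$ gives
\[
 \varrho_1\le\frac{2D}{\sqrt{2^{L-1}\eta_1}}+2\nu\sqrt{\eta_1}.
\]
Fix $l<L$, and let $j_0\in\cI_l$ attain $\varrho_l$. Define a noiseless run by
$Y_{j_0}=X_{j_0}$ and $Y_{j+1}=Y_j-\eta FY_j$, where $\eta$ is the stepsize of
the stage containing $j$. With $Q=I-F$ we have
\[
 \norm{FY_{j+1}}\le\norm{Y_{j+1}-QY_j}+\norm{QY_j-QY_{j+1}}
 \le(1-\eta)\norm{FY_j}+\eta\norm{FY_j},
\]
so $\rms{FY_j}\le\varrho_l$ for all $j\ge j_0$. Sum \eqref{eq:drift} with
$Y=Y_j$ from $j_0$ to the end of $\cI_{l+1}$. There are at most $3|\cI_{l+1}|$
terms, and hence
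\[
 \frac{\eta_{l+1}}4\sum_{j\in\cI_{l+1}}\E\norm{FX_j-FY_j}^2
 \le3|\cI_{l+1}|\,\eta_l^2\nu^2 .
\]
As $\eta_{l+1}\ge\eta_l/2$, some $j\in\cI_{l+1}$ satisfies
$\E\norm{FX_j-FY_j}^2\le24\eta_l\nu^2$. The triangle inequality gives
$\varrho_{l+1}\le\varrho_l+5\nu\sqrt{\eta_l}$. Since $\cI_L=\{J\}$, summing over
$l$ completes the proof. \qed

\end{document}
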